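# Unique Proper Scoring Rules That Are Nowhere the Derivative of Their Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ovcharov (2015) proved that an entropy determines its proper scoring rule at a quasi-interior density if the directional derivative there is given by an integrable function. We show that this condition can fail at every density although the scoring rule exists and is unique. We consider location mixtures of a kernel on $\mathbb R^d$ that has a nonvanishing Fourier transform, is bounded outside every neighbourhood of the origin, and decays at least like $|x|^{-d-1}$. Each mixing distribution consists of an almost everywhere positive density and, possibly, atoms. If the kernel is unbounded, we construct a strictly proper scoring rule whose entropy is Gâteaux differentiable and has no other proper scoring rule, yet the rule differs from the derivative at every density. Its expected scores lie in $[0,1]$, and every forecast has a contamination of size $t$ that causes a regret of at least $(1-\varepsilon)t$. No such rule can exceed $t$. If the kernel is bounded, every proper scoring rule on these mixtures is the directional derivative of its entropy outside a meagre set. For gamma kernels, the transition occurs at shape parameter one.

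## 1 Introduction

A proper scoring rule is usually obtained from its entropy by differentiation. Differentiation is also the usual way of proving that the entropy has no other proper scoring rule. In this paper we show that the method can fail at every point of a familiar class of densities, and we identify the point at which this failure sets in for location mixtures.

### 1.1 Definitions

A *prediction set* is a convex set $\mathcal P$ of probability densities on a measure space $(\Omega,\mathcal A,\mu)$. We write $p\cdot f=\int pf\,d\mu$. The space $\mathcal L(\mathcal P)$ of *$\mathcal P$-integrable* functions consists of the measurable $f$ with $p\cdot|f|<\infty$ for all $p\in\mathcal P$, taken modulo null sets.

A *scoring rule* is a map $S:\mathcal P\to\mathcal L(\mathcal P)$. Its *entropy* and its *regret* are
$$\Phi(p)=p\cdot S(p),\qquad D(p,q)=\Phi(p)-p\cdot S(q).$$
The rule is *proper* if $D\ge0$, and *strictly proper* if also $D(p,q)>0$ for $p\ne q$. We call it *normalised* if $S(q)\ge0$ and $p\cdot S(q)\le1$ for all $p,q\in\mathcal P$.

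We extend $S$ and $\Phi$ to the cone $\mathcal P^+=\{\lambda p\mid\lambda>0,\ p\in\mathcal P\}$ by homogeneity of degree zero and one, respectively. A *$\mathcal P$-integrable subgradient* of $\Phi$ at $q$ is a function $q^*\in\mathcal L(\mathcal P)$ such that $p\cdot q^*\le\Phi(p)$ on $\mathcal P^+$ and $q\cdot q^*=\Phi(q)$. The entropy of a proper rule is sublinear, and the proper rules with this entropy are the 0-homogeneous selections of its $\mathcal P$-integrable subgradients (Hendrickson and Buehler, 1971).

For $q\in\mathcal P^+$, let
$$\mathcal D(q)=\{p\in\operatorname{span}\mathcal P\mid q+tp\in\mathcal P^+\text{ for some }t>0\},\qquad \mathcal O(q)=\mathcal D(q)\cap-\mathcal D(q),$$
and for $p\in\mathcal D(q)$ put
$$\Phi'_+(p,q)=\lim_{t\downarrow0}\frac{\Phi(q+tp)-\Phi(q)}t.$$
A set $E\subset\operatorname{span}\mathcal P$ has a *trivial annihilator* if $f=0$ is the only $f\in\mathcal L(\mathcal P)$ with $p\cdot f=0$ for all $p\in E$. The point $q$ is *quasi-interior* if $\mathcal O(q)$ has a trivial annihilator.

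### 1.2 Motivation and Scope of the Paper

Our starting point is the following uniqueness theorem, which applies to cones with empty interior.

**Theorem 1.1** (Ovcharov, 2015, Theorem 3.2). *Let $\Phi:\mathcal P^+\to\mathbb R$ be sublinear and let $q$ be quasi-interior. If some $q^*\in\mathcal L(\mathcal P)$ satisfies $\Phi'_+(p,q)=p\cdot q^*$ for all $p\in\mathcal P^+$, then $q^*$ is the only $\mathcal P$-integrable subgradient of $\Phi$ at $q$.*

When these hypotheses hold, we say that $\Phi$ satisfies the *derivative criterion* at $q$. On the open simplex over a finite sample space, the criterion is necessary for uniqueness and holds almost everywhere (Rockafellar, 1970, Section 25). This suggests two improvements of Theorem 1.1. The criterion might be necessary for uniqueness at quasi-interior points. It might also hold automatically, for the entropy of any proper rule, on a large part of the quasi-interior.

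We show that both improvements fail, even if one asks for a single point at which the criterion holds. The following is a special case of Theorem 4.2.

**Theorem 1.2.** *Let $\kappa(x)=x^{\alpha-1}e^{-x}1_{\{x>0\}}/\Gamma(\alpha)$, where $\alpha>0$. Let $\mathcal P$ consist of the densities $\kappa*\nu$ for which the probability measure $\nu$ is the sum of an a.e. positive density and a discrete measure, possibly zero. Every point of $\mathcal P^+$ is quasi-interior.*

*(a) If $\alpha\ge1$, the entropy of every proper scoring rule on $\mathcal P$ satisfies the derivative criterion on a dense residual subset of $\mathcal P^+$, for the total variation distance between mixing measures.*

*(b) If $\alpha<1$ and $0<\varepsilon<1$, there is a normalised strictly proper scoring rule on $\mathcal P$ with the following properties. It is the only proper scoring rule with its entropy. The entropy satisfies the derivative criterion at no point. For every $q\in\mathcal P$ there is $p\in\mathcal P$ such that*
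$$(1-\varepsilon)t\le D\big((1-t)q+tp,\,q\big)\le t,\qquad 0\le t\le1.\tag{1}$$

Where the criterion holds, the regret in (1) is $o(t)$. The upper bound in (1) holds for all normalised proper rules, so the example comes within $\varepsilon$ of the worst possible behaviour at all forecasts at once. It is also regular. The rule depends continuously on the forecast, and its entropy extends to a Gâteaux differentiable function on an open cone.

The closest earlier example is the supremum functional in Ovcharov (2015, Example B.2). Its derivative is a Dirac measure at certain densities, but there it has no integrable subgradient at all, so it is not the entropy of a proper rule. Ovcharov (2018) extends Theorem 1.1 to other convex domains. The survey of Waghmare and Ziegel (2025, Section 2.2) also derives uniqueness from an integrable gradient. We know of no earlier example in which the scoring rule is unique and differs from the derivative throughout the domain.

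Two bodies of work in convex analysis point towards a positive answer.

- Verona (1988), Rainwater (1988), Noll (1990) and Zajíček (1997) prove generic differentiability of convex functions on convex sets without interior, under assumptions such as separability. Giles et al. (1996) deduce it, in certain dual spaces, from the existence of weak\* continuous subgradients.
- For finite, monotone, weakly lower semicontinuous convex functionals on solid function spaces, integrable subgradients exist everywhere exactly when the functional is continuous under dominated convergence (Jouini et al., 2006; Owari, 2014).

Our examples escape these results because the span of the prediction set is neither separable nor solid. They also separate Ovcharov's quasi-interior from the set of non-support points used by Verona and Rainwater. Every point of our cone is quasi-interior, yet at every point the cone is supported by a nonzero continuous functional, namely the difference between the derivative and the scoring rule.

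Section 2 introduces the tools. Section 3 gives two constructions on abstract prediction sets and two theorems that limit them. Section 4 treats location mixtures, and Section 5 concludes. Deferred proofs are in Appendix A, and Appendix B contains supplementary facts.

## 2 Notation and Preliminaries

Let $S$ be proper with entropy $\Phi$. We define its *gap* by
$$\gamma(p,q)=\Phi'_+(p,q)-p\cdot S(q),\qquad p,q\in\mathcal P.$$
If the derivative criterion holds at $q$, Theorem 1.1 gives $q^*=S(q)$, and so $\gamma(\cdot,q)=0$. The gap is the first-order regret under contamination.

**Lemma 2.1.** *For $p,q\in\mathcal P$ we have $\gamma(p,q)\ge0$, $\gamma(q,q)=0$, and*
$$t\,\gamma(p,q)\le D\big((1-t)q+tp,\,q\big)\le t\,D(p,q),\qquad0\le t\le1.$$
*The middle term equals $t\gamma(p,q)+o(t)$ as $t\downarrow0$. If $S$ is normalised, then $\gamma\le D\le1$.*

The next lemma isolates the part of the proof of Theorem 1.1 that remains valid when there is a gap.

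**Lemma 2.2.** *Suppose that $E\subset\mathcal O(q)$ has a trivial annihilator and that $\Phi'_+(-p,q)=-\Phi'_+(p,q)$ for all $p\in E$. Then $S(q)$ is the only $\mathcal P$-integrable subgradient of $\Phi$ at $q$.*

The *mixture norm* on $\operatorname{span}\mathcal P$ is
$$\|p\|=\inf\{a+b\mid p=ap_1-bp_2,\ a,b\ge0,\ p_1,p_2\in\mathcal P\}.$$
It dominates the $L^1$-norm, and a linear functional is continuous for it exactly when it is bounded on $\mathcal P$. The set
$$\mathcal C=\{p\in\operatorname{span}\mathcal P\mid p\cdot1>0\}$$
is an open convex cone containing $\mathcal P^+$. Subgradients are always understood relative to $\mathcal P^+$, even when $\Phi$ has been extended to $\mathcal C$.

Let $T$ be the tree of finite binary words, with root $\emptyset$. A word $u$ has length $|u|$ and children $u0,u1$. We write $v\succeq u$ if $v$ begins with $u$. The *branches* of $T$ form the compact space $\partial T=\{0,1\}^{\mathbb N}$. The first $n$ letters of a branch $\omega$ form the word $\omega|n$, and $[u]$ is the set of branches beginning with $u$.

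**Definition 2.3.** A *branching family of height* $h\in(0,1]$ for $\mathcal P$ is a family $(f_u)_{u\in T}$ of bounded nonnegative measurable functions, with $\sum_uf_u(x)<\infty$ for every $x$, such that:

(a) $p\cdot f_\emptyset\le1$ and $p\cdot f_{u0}+p\cdot f_{u1}\le p\cdot f_u$ for all $p\in\mathcal P$ and $u\in T$;

(b) for each branch $\omega$ there is $p_\omega\in\mathcal P$ with $p_\omega\cdot f_{\omega|n}\ge h$ for all $n$.

**Lemma 2.4.** *Given a branching family and $p\in\mathcal P^+$, there is a finite Borel measure $\lambda_p$ on $\partial T$ such that*
$$\lambda_p[u]=\lim_{n\to\infty}\sum_{v\succeq u,\,|v|=n}p\cdot f_v,\qquad \lambda_p\{\omega\}=\lim_{n\to\infty}p\cdot f_{\omega|n}.$$

We call the family *atomic* if every $\lambda_p$ is concentrated on a countable set. Binary trees of functionals are a classical device in the study of nonseparable dual spaces (Stegall, 1975). The additional difficulty here is to make an integrable subgradient exist at every point.

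## 3 Main Results

Our first theorem shows that existence, uniqueness, continuity and differentiability together do not make a scoring rule the derivative of its entropy anywhere.

**Theorem 3.1.** *Let $\mathcal P$ have an atomic branching family of height $h$, and let $\varepsilon>0$. There is a normalised proper scoring rule $S$ on $\mathcal P$, with entropy $\Phi$, such that:*

*(a) $\Phi$ extends to a sublinear function on $\mathcal C$ that is continuous and everywhere Gâteaux differentiable for the mixture norm;*

*(b) at every quasi-interior point $q$, the only $\mathcal P$-integrable subgradient of $\Phi$ is $S(q)$;*

*(c) $\Phi$ and the functions $q\mapsto S(q)(x)$, $x\in\Omega$, are continuous on $\mathcal P$ for the $L^1$-norm;*

*(d) for every $q\in\mathcal P$ there is $p\in\mathcal P$ with $\gamma(p,q)\ge h-\varepsilon$.*

The rule comes from a stopping problem. The forecaster chooses a randomised way of stopping while descending the tree. Stopping at $u$ pays $f_u$, with a small bonus for stopping early, and incurs a convex cost. It is optimal to stop with certainty on every branch that is an atom of $\lambda_q$, however small the atom. However, every $q$ has a branch $\omega$ so light that the optimal rule rarely stops on it. Any contamination by $p_\omega$ makes this branch an atom, and the probability of stopping on it jumps to one.

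A second construction needs no atomicity, but gives no regularity.

**Theorem 3.2.** *Let $\mathcal P$ have a branching family of height $h$, and let $\varepsilon>0$. There is a normalised proper scoring rule on $\mathcal P$ with property (d) of Theorem 3.1.*

Theorem 3.2 applies to some compact prediction sets (Example B.1). On such sets a loss of regularity is unavoidable, so atomicity cannot be dropped from Theorem 3.1.

**Theorem 3.3.** *Let $\mathcal P$ be compact in $L^1(\mu)$, and let $S\ge0$ be a proper scoring rule with properties (a) and (c) of Theorem 3.1. Then $\gamma(\cdot,q)=0$ for all $q$ in a dense $G_\delta$ subset of $\mathcal P$, for the $L^1$-topology.*

Our last general result makes no regularity assumption on the rule. Its proof adapts the classical category argument for spaces with separable dual; see Phelps (1993).

**Theorem 3.4.** *Equip $\operatorname{span}\mathcal P$ with any norm for which all elements of $\mathcal L(\mathcal P)$ are continuous functionals. Let $E_1,E_2,\dots$ be bounded subsets of $\operatorname{span}\mathcal P$ such that $\mathcal L(\mathcal P)$ is separable for each seminorm*
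$$|f|_k=\sup_{p\in E_k}|p\cdot f|,$$
*and let $E$ be the closure of $\bigcup_kE_k$. For every proper scoring rule $S$ there is a meagre subset $M$ of $\mathcal P^+$ such that*
$$\Phi'_+(p,q)=p\cdot S(q)\qquad\text{for all }q\in\mathcal P^+\setminus M\text{ and }p\in E\cap\mathcal D(q).$$

Thus, if $\mathcal P^+$ is a Baire space for such a norm, a gap at every point requires both $\operatorname{span}\mathcal P$ and $\mathcal L(\mathcal P)$ to be nonseparable.

## 4 Applications

### 4.1 Location Mixtures

Let $\rho(x)=(1+|x|)^{-d-1}$ on $\mathbb R^d$. We consider probability densities $\kappa$ such that
$$\hat\kappa\text{ has no zeros},\qquad \sup_{|x|\ge r}\frac{\kappa(x)}{\rho(x)}<\infty\quad\text{for every }r>0.\tag{2}$$
Such a kernel can be singular only at the origin. We call it *bounded* if it is essentially bounded.

Let $\mathcal M_\kappa$ be the set of all mixtures $\kappa*\nu$, where $\nu$ is a probability measure. Write $w_\nu$ for the density of the absolutely continuous part of $\nu$. Let $\mathcal P_\kappa\subset\mathcal M_\kappa$ be the set of mixtures for which $w_\nu>0$ a.e. and $\nu$ has no singular continuous part. Both sets are closed under countable mixtures. Expectations are given by
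$$(\kappa*\nu)\cdot f=\int Uf\,d\nu,\qquad Uf(\theta)=\int\kappa(x-\theta)f(x)\,dx.$$
In Sections 4.1–4.3, category refers to the mixture norm.

**Lemma 4.1.** *Assume (2), and let $\mathcal P$ be $\mathcal P_\kappa$ or $\mathcal M_\kappa$.*

*(a) The mixture norm of $\kappa*\nu\in\operatorname{span}\mathcal P$ is the total variation of $\nu$. The cone $\mathcal P^+$ is a Baire space, in which the points with $w_\nu>0$ a.e. form a dense $G_\delta$ set.*

*(b) If $f\in\mathcal L(\mathcal P)$, then $U|f|$ is bounded and $\sup_z\int_{|x-z|\le1}|f|\,dx<\infty$. In particular, $f$ is a continuous functional and $\int|f|\rho\,dx<\infty$.*

*(c) If $q=\kappa*\nu\in\mathcal P^+$ and $w_\nu>0$ a.e., then the functions $\kappa*(w_\nu1_A)$, with $A$ Borel, form a subset of $\mathcal O(q)$ with trivial annihilator. In particular, every point of $\mathcal P_\kappa^+$ is quasi-interior.*

**Theorem 4.2.** *Assume (2), and let $\mathcal P$ be $\mathcal P_\kappa$ or $\mathcal M_\kappa$.*

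*(a) The entropy of any proper scoring rule on $\mathcal P$ has a unique $\mathcal P$-integrable subgradient outside a meagre subset of $\mathcal P^+$.*

*(b) If $\kappa$ is bounded, any such entropy satisfies the derivative criterion outside a meagre subset of $\mathcal P^+$.*

*(c) If $\kappa$ is unbounded and $\varepsilon>0$, there is a normalised strictly proper scoring rule on $\mathcal P$ such that every $q\in\mathcal P$ has some $p\in\mathcal P$ with $\gamma(p,q)\ge1-\varepsilon$. On $\mathcal P_\kappa$, the rule can be chosen to have properties (a)–(c) of Theorem 3.1. It is then the only proper scoring rule with its entropy.*

The gamma kernel has Fourier transform $(1+i\xi)^{-\alpha}$, satisfies (2), and is bounded exactly when $\alpha\ge1$. Theorem 1.2 therefore follows from Theorem 4.2 and Lemmas 2.1 and 4.1. We prove Theorem 4.2 in the next two subsections.

### 4.2 Generic Uniqueness and Bounded Kernels

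For part (a), take a dense sequence $(v_k)$ in $L^1(\mathbb R^d)$ and apply Theorem 3.4 with $E_k=\{\kappa*v_k\}$. The set $E$ contains $\kappa*v$ for every $v\in L^1(\mathbb R^d)$. Hence, for $q=\kappa*\nu$ outside a meagre set, we have $w_\nu>0$ a.e. and
$$\Phi'_+(\pm p,q)=\pm p\cdot S(q)\qquad\text{for all }p=\kappa*(w_\nu1_A).$$
Lemmas 2.2 and 4.1(c) give uniqueness at $q$.

For part (b), let $E_k$ consist of those $\kappa*\nu\in\operatorname{span}\mathcal P$ for which $\nu$ has total variation at most $k$ and is supported in $\{|\theta|\le k\}$. The union of these sets is dense. Since $\kappa$ is bounded, (2) gives $\kappa(\cdot-\theta)\le C_k\rho$ a.e. whenever $|\theta|\le k$. Therefore
$$|f|_k\le kC_k\int|f|\rho\,dx.$$
By Lemma 4.1(b), $\mathcal L(\mathcal P)$ is a subspace of the separable space $L^1(\rho\,dx)$. So Theorem 3.4 applies with $E=\operatorname{span}\mathcal P$. The quasi-interior is residual by Lemma 4.1, and (b) follows.

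### 4.3 Unbounded Kernels

Let $\kappa$ be unbounded. We build a branching family from narrow bumps, much as one builds bounded discontinuous potentials in potential theory.

We first show that for all $r,\delta>0$ there is a bounded function $b\ge0$ such that $Ub$ is continuous and
$$\int b\,dx\le\delta,\qquad Ub\le Ub(0)=1,\qquad Ub(\theta)\le\delta\quad\text{for }|\theta|\ge r.\tag{3}$$
Let $L\ge1$ bound $\kappa$ on $\{|x|\ge r/4\}$, and choose $N>\max(L,L/\delta)$. The set $A=\{\kappa>N\}$ has positive measure and lies in $\{|x|<r/4\}$. Put $\tilde b=1_A/|A|$. Then $U\tilde b$ is continuous, being a convolution of an integrable function with a bounded one. Moreover, $U\tilde b(0)\ge N$, while $U\tilde b(\theta)\le L$ for $|\theta|\ge r/2$. So $U\tilde b$ has a maximum $N'\ge N$ at some point $\theta'$ with $|\theta'|<r/2$. The function $b=\tilde b(\cdot+\theta')/N'$ satisfies (3).

Now fix $\delta\in(0,1)$ and a unit vector $e$. Put $\delta_n=\delta4^{-n}$, $r_0=1$ and $\theta_\emptyset=0$. Given $r_n$, let $b^{(n)}$ satisfy (3) with $r_n$ and $\delta_n$. Choose $0<r_{n+1}\le r_n/4$ so that $Ub^{(n)}\ge1-\delta_n$ on $\{|\theta|\le3r_{n+1}\}$. For $|u|=n$, set
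$$\theta_{u0}=\theta_u-2r_{n+1}e,\qquad\theta_{u1}=\theta_u+2r_{n+1}e,\qquad b_u=b^{(n)}(\cdot-\theta_u),$$
and let $B_u$ be the closed ball of radius $r_n$ about $\theta_u$.

The balls $B_{u0}$ and $B_{u1}$ are disjoint subsets of $B_u$, and $Ub_u\ge1-\delta_n$ on both. The sum $Ub_{u0}+Ub_{u1}$ is at most $1+\delta_{n+1}$ on these balls and at most $2\delta_{n+1}$ elsewhere. Consequently,
$$Ub_{u0}+Ub_{u1}\le Ub_u+2\delta_n\qquad\text{on }\mathbb R^d.$$
Define
$$f_u=\frac{b_u+4\delta_{|u|}}{1+4\delta}.$$
Since $8\delta_{n+1}=2\delta_n$, we obtain $Uf_{u0}+Uf_{u1}\le Uf_u$. Also $Uf_\emptyset\le1$, so Definition 2.3(a) holds. As $\sum_n2^n\delta_n<\infty$, the series $\sum_uf_u$ converges a.e. We set all $f_u$ equal to zero on the exceptional null set.

For a branch $\omega$, let $\theta_\omega$ be the common point of the balls $B_{\omega|n}$. Then $Uf_{\omega|n}(\theta_\omega)\ge1/(1+4\delta)$ for all $n$. Fix $p_0\in\mathcal P_\kappa$ and put
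$$p_\omega=(1-\delta)\,\kappa(\cdot-\theta_\omega)+\delta p_0\in\mathcal P_\kappa.$$
This shows that $(f_u)$ is a branching family of height $(1-\delta)/(1+4\delta)$ for both $\mathcal P_\kappa$ and $\mathcal M_\kappa$.

We next identify $\lambda_p$. Let
$$K_u=\{\theta_\omega\mid\omega\in[u]\}=\bigcap_{n\ge|u|}\ \bigcup_{v\succeq u,\,|v|=n}B_v.$$
The balls of level $n$ are disjoint and $2^n\delta_n\to0$. Hence the sums $\sum_{v\succeq u,\,|v|=n}Uf_v$ converge boundedly to $1_{K_u}/(1+4\delta)$. For $p=\kappa*\nu$, it follows that
$$\lambda_p[u]=\frac{\nu(K_u)}{1+4\delta}.$$
Thus the homeomorphism $\omega\mapsto\theta_\omega$ identifies $\lambda_p$ with a multiple of the restriction of $\nu$ to $K_\emptyset$. This set is Lebesgue null, since for each $n$ it is covered by $2^n$ balls of radius at most $4^{-n}$. The family is therefore atomic for $\mathcal P_\kappa$.

Taking $\delta$ small, we may now apply Theorem 3.1 on $\mathcal P_\kappa$ and Theorem 3.2 on $\mathcal M_\kappa$. It remains to make the resulting rule $S$ strictly proper. Let $k(x)=e^{-|x|^2}$, and consider the Gaussian kernel score (Gneiting and Raftery, 2007)
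$$S_0(q)=2\,k*q-q\cdot(k*q),\qquad q\in\mathcal P.$$
It takes values in $[-1,2]$. Its regret $(p-q)\cdot(k*(p-q))$ is positive for $p\ne q$, because $\hat k>0$. Its entropy $p\cdot(k*p)/(p\cdot1)$ is sublinear and differentiable on $\mathcal C$, with derivative $S_0(q)$ at $q\in\mathcal P$. So $S_0$ has zero gap and properties (a) and (c) of Theorem 3.1.

The rule
$$(1-\delta)S+\delta\,\frac{S_0+1}3$$
is normalised and strictly proper, and its gap is $1-\delta$ times that of $S$. On $\mathcal P_\kappa$ it retains properties (a) and (c). Lemmas 2.2 and 4.1(c) then give uniqueness at every point. This proves Theorem 4.2(c).

### 4.4 The Cone Used for Shannon Entropy

Ovcharov (2015, Section 4.1) fixes $a\ge d+1$ and uses the cone of continuous functions $p$ that satisfy $C_1(1+|x|)^{-a}\le p\le C_2\rho$ for some $C_1,C_2>0$. No example of our kind exists on this cone.

Indeed, its span is a Banach space under the norm $\sup|p|/\rho$. The space $\mathcal L(\mathcal P)=L^1(\rho\,dx)$ is separable and embeds continuously in the dual. The points $p+t\rho$, with $p\in\mathcal P^+$ and $t>0$, are interior, hence quasi-interior, and they are dense in $\mathcal P^+$. By Theorem 3.4, with $E_k$ the ball of radius $k$, the entropy of every proper rule satisfies the derivative criterion on a dense residual set.

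## 5 Conclusion

For location mixtures satisfying (2), an entropy always determines its scoring rule outside a meagre set. Whether differentiation must recover that rule depends on the kernel. For a bounded kernel it does so generically. For an unbounded kernel it can fail at every density, by almost the whole range of the expected scores. The derivative criterion is therefore not necessary for uniqueness, and no general theorem can guarantee that it holds somewhere.

We have not treated kernels with several singular points. We also do not know whether the full class $\mathcal M_\kappa$ carries a rule that has a gap everywhere and is unique at every quasi-interior point.

## Appendix A. Proofs

**Proof of Lemma 2.1.** The quotient $Q(\tau)=(\Phi(q+\tau p)-\Phi(q))/\tau$ is nondecreasing in $\tau>0$. Propriety and sublinearity give $p\cdot S(q)\le Q(\tau)\le\Phi(p)$, and so $0\le\gamma(p,q)\le D(p,q)$. For $0<t<1$, homogeneity gives
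$$D\big((1-t)q+tp,\,q\big)=t\Big(Q\big(\tfrac t{1-t}\big)-p\cdot S(q)\Big).$$
All the claims follow. ∎

**Proof of Lemma 2.2.** Any subgradient $q^*$ at $q$ satisfies $p\cdot q^*\le\Phi'_+(p,q)$ on $\mathcal D(q)$. Applying this to $p$ and $-p$, we get $p\cdot q^*=\Phi'_+(p,q)$ for $p\in E$. The difference of two $\mathcal P$-integrable subgradients therefore annihilates $E$ and is zero. ∎

**Proof of Lemma 2.4.** By Definition 2.3(a), the sums decrease with $n$. Their limits satisfy $\lambda_p[u]=\lambda_p[u0]+\lambda_p[u1]$, so they define a measure by Kolmogorov's extension theorem. Finally,
$$\lim_kp\cdot f_{\omega|k}\le\lambda_p[\omega|n]\le p\cdot f_{\omega|n},$$
and we let $n\to\infty$. ∎

**Proof of Theorem 3.1.** We may assume $\varepsilon\le1$. It suffices to prove (d) with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: payments.* Put $\eta_n=\varepsilon(3/4)^n$ and $g_u=(1+\eta_{|u|})f_u$. Define linear functionals on $\operatorname{span}\mathcal P$ by
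$$e_u(p)=p\cdot(g_u-g_{u0}-g_{u1}),\qquad\Lambda(p)=\lim_{n\to\infty}\sum_{|u|=n}p\cdot f_u.$$
For $p\in\mathcal P^+$ and $|u|=n$, Definition 2.3(a) gives
$$e_u(p)\ge(\eta_n-\eta_{n+1})\,p\cdot f_u=\tfrac14\eta_n\,p\cdot f_u\ge0.\tag{4}$$
Telescoping and using $\eta_n\to0$, we get
$$p\cdot g_u=\sum_{v\succeq u}e_v(p)+\lambda_p[u],\qquad p\in\mathcal P^+.\tag{5}$$
Since $\Lambda(p)=\lambda_p(\partial T)$ on $\mathcal P^+$, the case $u=\emptyset$ implies
$$\sum_u|e_u(p)|+|\Lambda(p)|\le2\|p\|,\qquad p\in\operatorname{span}\mathcal P.\tag{6}$$

*Step 2: the entropy.* Let $\mathcal K$ be the set of functions $G:T\to[0,1]$ that are nondecreasing along branches. It is convex, and compact for pointwise convergence. For $G\in\mathcal K$, let $s_u=G(u)-G(u^-)$, where $u^-$ is the parent of $u$, and let $s_\emptyset=G(\emptyset)$. For a branch, put
$$G(\omega)=\lim_nG(\omega|n)=\sum_ns_{\omega|n}.$$

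Let $\beta=2/\varepsilon\ge2$, and choose $A>0$ so large that
$$\sum_{n\ge0}\big(A^{-1}(3/4)^n\big)^{1/(\beta-1)}\le\varepsilon.\tag{7}$$
Put $c_n=A(2/3)^n$ and
$$C(G)=\sum_uc_{|u|}s_u^\beta,\qquad J(p,G)=\sum_uG(u)e_u(p)+\Lambda(p)-(p\cdot1)\,C(G).$$
The cost $C:\mathcal K\to[0,\infty]$ is lower semicontinuous, strictly convex where it is finite, and zero at $G=0$. By (6), the first sum in $J$ is continuous in $G$. Hence, for each $p\in\mathcal C$, the function $J(p,\cdot)$ has a unique maximiser $G_p$, and $C(G_p)<\infty$. We define
$$\Phi(p)=J(p,G_p),\qquad p\in\mathcal C.$$
As a supremum of linear functionals, $\Phi$ is sublinear. It satisfies $\Phi(p)\le2\|p\|$, so it is continuous on the open set $\mathcal C$.

*Step 3: the derivative.* We use the standard argument for differentiating a maximum (Danskin, 1967). Fix $q\in\mathcal C$ and $p\in\operatorname{span}\mathcal P$, and let $G^t=G_{q+tp}$ for small $|t|$. Comparison with $G=0$ gives
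$$\big((q+tp)\cdot1\big)\,C(G^t)\le2\|q+tp\|,$$
so $J(p,G^t)$ stays bounded as $t\to0$. From
$$J(q,G^t)+tJ(p,G^t)=\Phi(q+tp)\ge\Phi(q)+tJ(p,G_q)$$
we deduce that $J(q,G^t)\to\Phi(q)$. By compactness, upper semicontinuity and uniqueness of the maximiser, $G^t\to G_q$ pointwise. The first sum in $J(q,G^t)$ then converges, and therefore $C(G^t)\to C(G_q)$. Hence $J(p,G^t)\to J(p,G_q)$. Since
$$tJ(p,G_q)\le\Phi(q+tp)-\Phi(q)\le tJ(p,G^t),$$
the continuous linear functional $J(\cdot,G_q)$ is the Gâteaux derivative of $\Phi$ at $q$.

*Step 4: if $q\in\mathcal P$ and $\omega$ is an atom of $\lambda_q$, then $G_q(\omega)=1$.* Write $G=G_q$ and $m=\lambda_q\{\omega\}>0$. Suppose that $t=1-G(\omega)>0$. For $u=\omega|n$, define
$$G'(v)=\begin{cases}\max\{G(v),\,G(u)+t\},&v\succeq u,\\ G(v),&\text{otherwise.}\end{cases}$$
Then $G'\in\mathcal K$ and $G'\ge G$. The increment at $u$ grows by $t$, and no other increment grows. As increments lie in $[0,1]$, we have $C(G')\le C(G)+\beta c_nt$. Using (4) and $q\cdot f_u\ge m$, we obtain
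$$J(q,G')-J(q,G)\ge t\big(\tfrac14\eta_nm-\beta c_n\big).$$
This is positive for large $n$, because $c_n/\eta_n\to0$. That contradicts the maximality of $G$.

*Step 5: the scoring rule.* For $q\in\mathcal P$, let $s_u(q)$ be the increments of $G_q$, and set
$$S(q)=\sum_us_u(q)\,g_u-C(G_q).$$
For $p\in\mathcal P$, (5) and Tonelli's theorem give
$$p\cdot\sum_us_u(q)g_u=\sum_vG_q(v)e_v(p)+\int_{\partial T}G_q\,d\lambda_p\le p\cdot g_\emptyset\le1+\varepsilon.$$
Thus $S(q)\in\mathcal L(\mathcal P)$, and
$$p\cdot S(q)=J(p,G_q)-\int_{\partial T}(1-G_q)\,d\lambda_p.\tag{8}$$
The right-hand side is at most $\Phi(p)$. For $p=q$ the integral vanishes, by Step 4 and atomicity. Hence $S$ is proper with entropy $\Phi$. Property (a) now follows from Steps 2 and 3, and (b) from Lemma 2.2. Moreover, Step 3 and (8) give
$$\gamma(p,q)=\int_{\partial T}(1-G_q)\,d\lambda_p.\tag{9}$$

*Step 6: a light branch.* Fix $q\in\mathcal P$. Starting at the root, always pass to a child with the smaller value of $q\cdot f_u$. This produces a branch $\omega$ with $q\cdot f_{\omega|n}\le2^{-n}$ for all $n$.

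Let $u=\omega|n$ and suppose that $s=s_u(q)>0$. For $0<t\le s$, subtracting $t$ from $G_q(v)$ for all $v\succeq u$ gives an element of $\mathcal K$, and changes only the increment at $u$. Maximality and (5) imply
$$c_n\big(s^\beta-(s-t)^\beta\big)\le t\sum_{v\succeq u}e_v(q)\le t\,q\cdot g_u\le t\,2^{1-n}.$$
Dividing by $t$ and letting $t\downarrow0$, we get $\beta c_ns^{\beta-1}\le2^{1-n}$. Hence $s^{\beta-1}\le A^{-1}(3/4)^n$. By (7), $G_q(\omega)\le\varepsilon$. Since $\lambda_{p_\omega}\{\omega\}\ge h$, formula (9) yields
$$\gamma(p_\omega,q)\ge(1-\varepsilon)h.$$

*Step 7: continuity.* For $p\in\mathcal P$, (5) gives
$$J(p,G)=p\cdot g_\emptyset-R(p,G)-C(G),\qquad R(p,G)=\sum_u(1-G(u))\,e_u(p).$$
Each $g_u$ is bounded, so $p\cdot g_\emptyset$ and each $e_u(p)$ are $L^1$-continuous in $p$. The terms of $R$ are nonnegative. Therefore $R$ is jointly lower semicontinuous, and $J$ is jointly upper semicontinuous, on $\mathcal P\times\mathcal K$.

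Let $q_k\to q$ in $\mathcal P$ for the $L^1$-norm. Every subsequence has a further subsequence along which $q_k\to q$ a.e. and $G_{q_k}$ converges to some $G\in\mathcal K$. As $S(q)$ is bounded below, Fatou's lemma gives, along this subsequence,
$$\Phi(q)\le\liminf_kq_k\cdot S(q)\le\liminf_k\Phi(q_k)\le\limsup_k\Phi(q_k)\le J(q,G)\le\Phi(q).$$
So $G=G_q$. It follows that $G_{q_k}\to G_q$ and $\Phi(q_k)\to\Phi(q)$ along the whole sequence.

Consequently, $R(q_k,G_{q_k})+C(G_{q_k})\to R(q,G_q)+C(G_q)$. Both summands are lower semicontinuous, so $C(G_{q_k})\to C(G_q)$. Since $\sum_ug_u(x)<\infty$, dominated convergence gives $S(q_k)(x)\to S(q)(x)$ for every $x$. This proves (c).

*Step 8: normalisation.* Let $q\in\mathcal P$. Comparing $G_q$ with $\tau G_q$ and letting $\tau\uparrow1$, we obtain
$$\beta\,C(G_q)\le\sum_uG_q(u)e_u(q)\le2.$$
So $C(G_q)\le\varepsilon$, which gives $S(q)\ge-\varepsilon$. By Step 5, $p\cdot S(q)\le1+\varepsilon$. The rule $(S+\varepsilon)/(1+2\varepsilon)$ is therefore normalised, and it retains (a)–(c). By Step 6, its gap at $(p_\omega,q)$ is at least $(1-\varepsilon)h/(1+2\varepsilon)\ge h-3\varepsilon$. ∎

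**Proof of Theorem 3.2.** This time put $\eta_n=\varepsilon/n$ for $n\ge1$. For a branch $\omega$, let $\omega^{(n)}$ be the word obtained from $\omega|n$ by changing its last letter. Define
$$F_\omega=\sum_{n\ge1}(1+\eta_n)f_{\omega^{(n)}},\qquad\Phi(p)=\sup_{\omega\in\partial T}p\cdot F_\omega.$$
Iterating Definition 2.3(a), we get, for $p\in\mathcal P^+$ and $n\ge0$,
$$\sum_{k>n}p\cdot f_{\omega^{(k)}}+\lambda_p\{\omega\}\le p\cdot f_{\omega|n}.\tag{10}$$
In particular, $p\cdot F_\omega\le1+\varepsilon$ on $\mathcal P$.

Let $\sigma$ be a branch through $\omega^{(n)}$. Then $\sigma^{(k)}=\omega^{(k)}$ for $k<n$, and $\sigma^{(n)}=\omega|n$. We keep only the first $n$ terms of $F_\sigma$ and apply (10) to the last of them. As $(\eta_k)$ decreases, this gives
$$\Phi(p)\ge p\cdot F_\omega+(1+\eta_n)\big(\lambda_p\{\omega\}-p\cdot f_{\omega^{(n)}}\big).\tag{11}$$

We claim that the supremum defining $\Phi(p)$ is attained. By compactness, some maximising sequence of branches converges to a branch $\omega$. If $\sigma|n=\omega|n$, then (10), applied to $\sigma$, gives
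$$p\cdot F_\sigma\le p\cdot F_\omega+(1+\eta_n)\,p\cdot f_{\omega|n}.$$
Hence $\Phi(p)\le p\cdot F_\omega+m$, where $m=\lambda_p\{\omega\}$.

Suppose that $m>0$. Since $\sum_n\eta_n=\infty$ and $\sum_np\cdot f_{\omega^{(n)}}<\infty$, some $n$ satisfies $(1+\eta_n)\,p\cdot f_{\omega^{(n)}}<\eta_nm$. Then (11) gives $\Phi(p)>p\cdot F_\omega+m$, a contradiction. So $m=0$, and $\omega$ is a maximiser.

For each $q\in\mathcal P$, choose a maximiser $\omega$ and set $S(q)=F_\omega$. This rule is proper with entropy $\Phi$. Applying (11) to $q+tp_\omega$, with $t>0$, and letting $n\to\infty$, we obtain
$$\Phi(q+tp_\omega)\ge\Phi(q)+t\,p_\omega\cdot S(q)+th.$$
Thus $\gamma(p_\omega,q)\ge h$. The rule $S/(1+\varepsilon)$ has the required properties. ∎

**Proof of Theorem 3.3.** On $\mathcal P\times\mathcal P$, the function $\Phi'_+$ is an infimum of continuous difference quotients, so it is upper semicontinuous. The function $(p,q)\mapsto p\cdot S(q)$ is lower semicontinuous, by (c) and Fatou's lemma along a.e. convergent subsequences. Hence $\gamma$ is upper semicontinuous. By compactness, so is $\bar\gamma(q)=\max_{p\in\mathcal P}\gamma(p,q)$. By (a), $\gamma$ is affine in its first argument.

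Fix $\delta>0$, $q_0\in\mathcal P$ and $t\in(0,1)$. For $r\in\mathcal P$, write $q_r=(1-t)q_0+tr$. Suppose that $\bar\gamma(q_r)\ge\delta$ for every $r$. Then the correspondence
$$r\mapsto\{p\in\mathcal P\mid\gamma(p,q_r)\ge\delta\}$$
has nonempty convex values and a closed graph. By Theorem B.2 it has a fixed point $r$. But then
$$0=\gamma(q_r,q_r)=(1-t)\gamma(q_0,q_r)+t\gamma(r,q_r)\ge t\delta,$$
which is impossible.

Since $q_0$ and $t$ were arbitrary, the open set $\{\bar\gamma<\delta\}$ is dense. Baire's theorem, applied to $\delta=1,\frac12,\frac13,\dots$, completes the proof. ∎

**Proof of Theorem 3.4.** Here $\|\cdot\|$ denotes the given norm and $\|\cdot\|_*$ the dual norm. For each $k$, let $(\phi_{kj})_j$ be dense in $\mathcal L(\mathcal P)$ for $|\cdot|_k$. For positive integers $m,k,j,l$, put
$$A_{mkjl}=\{r\in\mathcal P^+\mid\|S(r)\|_*\le m,\ |S(r)-\phi_{kj}|_k\le1/l\}.$$
Closures and interiors below are relative to $\mathcal P^+$. For each of these sets $A$, the set $\overline A\setminus\operatorname{int}\overline A$ is nowhere dense. Let $M$ be the union of these countably many nowhere dense sets.

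Fix $q\notin M$, $p\in E\cap\mathcal D(q)$ and an integer $m\ge\max(1,\|S(q)\|_*)$. Given $l$, choose $k$ and $p'\in E_k$ with $\|p-p'\|\le1/l$. Then choose $j$ so that $q\in A=A_{mkjl}$. Every $r\in A$ satisfies
$$p\cdot S(r)\le p\cdot S(q)+\frac{2(m+1)}l.$$
Since $q\in\operatorname{int}\overline A$, there are $t>0$ and $r_i\in A$ such that $r_i\to q+tp\in\mathcal P^+$. Propriety gives
$$r_i\cdot S(q+tp)-\Phi(q)\le\Phi(r_i)-\Phi(q)\le(r_i-q)\cdot S(r_i)\le t\,p\cdot S(r_i)+m\|r_i-q-tp\|.$$
Letting $i\to\infty$, we obtain
$$\Phi'_+(p,q)\le\frac{\Phi(q+tp)-\Phi(q)}t\le p\cdot S(q)+\frac{2(m+1)}l.$$
Now let $l\to\infty$. The reverse inequality holds because $S(q)$ is a subgradient. ∎

**Proof of Lemma 4.1.** (a) Since $\hat\kappa$ has no zeros, $\kappa*\nu$ determines the signed measure $\nu$. Hence $\|\kappa*\nu\|$ is at least the total variation of $\nu$. For the reverse inequality, add the same arbitrarily small multiple of a Gaussian measure to both parts of the Jordan decomposition of $\nu$.

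Let $X$ be the cone of all finite positive measures if $\mathcal P=\mathcal M_\kappa$, and the cone of those without singular continuous part if $\mathcal P=\mathcal P_\kappa$. It is complete in total variation, and $\nu\mapsto w_\nu$ is a contraction into $L^1$. The sets
$$X_k=\big\{\nu\in X\ \big|\ |\{\theta:\ |\theta|\le k,\ w_\nu(\theta)=0\}|<1/k\big\}$$
are open. Indeed, if $\nu\in X_k$, the same strict bound holds for $\{|\theta|\le k,\ w_\nu\le\delta\}$ with some $\delta>0$, and Markov's inequality transfers it to the zero sets of nearby densities.

The intersection $X_\infty=\bigcap_kX_k$ consists of the measures with $w_\nu>0$ a.e., and it is dense in $X$. The cone $\mathcal P^+$ corresponds to $X_\infty$ or to $X\setminus\{0\}$. Both are $G_\delta$ subsets of a complete metric space, and hence Baire spaces.

(b) Suppose that $U|f|(\theta_j)\ge2^j$ for $j\ge1$. Let $\nu$ be the average of a Gaussian distribution and $\sum_j2^{-j}\delta_{\theta_j}$, where $\delta_\theta$ is the point mass at $\theta$. Then $\kappa*\nu\in\mathcal P_\kappa$ and $(\kappa*\nu)\cdot|f|=\infty$, a contradiction. So $U|f|$ is bounded.

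Choose $R$ with $\int_{|x|\le R}\kappa\,dx\ge1/2$. Tonelli's theorem gives
$$\frac12\int_{|x-z|\le1}|f|\,dx\le\int_{|\theta-z|\le R+1}U|f|\,d\theta,$$
and the right-hand side is bounded in $z$. The remaining claims follow.

(c) The measures $\nu\pm\frac12w_\nu1_A\,d\theta$ are positive. They have a.e. positive absolutely continuous parts and the same singular part as $\nu$. So $\kappa*(w_\nu1_A)\in\mathcal O(q)$.

If $f\in\mathcal L(\mathcal P)$ annihilates these functions, then $\int_A(Uf)\,w_\nu\,d\theta=0$ for all $A$. Hence $Uf=0$ a.e. Let $\varphi$ be continuous with compact support. By (b), $f*\varphi$ is bounded and $U(f*\varphi)=(Uf)*\varphi=0$. Theorem B.3 gives $f*\varphi=0$. As $\varphi$ is arbitrary, $f=0$ a.e. ∎

## Appendix B. Some Additional Facts

The following example shows that compactness alone does not give the conclusion of Theorem 3.3.

**Example B.1.** Let $\kappa$ be unbounded and satisfy (2). Let $\mathcal P$ consist of the mixtures $\kappa*\nu\in\mathcal M_\kappa$ with $\int|\theta|\,d\nu\le1$. These mixing measures form a weakly compact set. The map $\theta\mapsto\kappa(\cdot-\theta)$ is bounded and continuous into $L^1$, so weak convergence of the mixing measures implies $L^1$-convergence of the mixtures. Thus $\mathcal P$ is compact in $L^1$.

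The points $\theta_\omega$ of Section 4.3 lie in the unit ball. With $p_\omega=\kappa(\cdot-\theta_\omega)$, the functions $f_u$ constructed there form a branching family of height $1/(1+4\delta)$ for $\mathcal P$. Theorem 3.2 gives a normalised proper rule on $\mathcal P$ with a nonzero gap at every density.

We close with the two classical theorems used in Appendix A.

**Theorem B.2** (Fan, 1952; Glicksberg, 1952). *Let $K$ be a nonempty compact convex subset of a normed space. Every correspondence from $K$ to itself with a closed graph and nonempty convex values has a fixed point.*

**Theorem B.3** (Wiener; see Rudin, 1991, Chapter 9). *If $\kappa\in L^1(\mathbb R^d)$ and $\hat\kappa$ has no zeros, then the translates of $\kappa$ span a dense subspace of $L^1(\mathbb R^d)$. Equivalently, a bounded measurable function whose integral against every translate is zero vanishes a.e.*
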